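\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\cM}{\mathcal M}
\newcommand{\load}{\operatorname{load}}

\title{Stable Neighborhoods for Fairness Audits in Every Metric Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neighborhood-based fairness audit compares the prediction for each individual with the predictions for the $k$ nearest individuals. Its verdict can be overturned by arbitrarily small feature noise and, in high dimension, by altering only $k$ of the $n$ records. We show that approximate neighbors remove both defects at once. For every $c>2$ in an arbitrary metric space, and every $c>\sqrt2$ in Euclidean space of any dimension, we construct a weighted $c$-approximate $k$-nearest neighbor graph with two guarantees. Replacing one record changes the equivalent of $O(\log^2(n/k))$ neighborhoods. A perturbation of size $\rho$, relative to the neighborhood radii, changes an $O(\rho\log(n/k))$ fraction of all comparisons. Both bounds hold for every dataset, with constants that depend only on $c$. The thresholds $2$ and $\sqrt2$ are sharp, and we identify the corresponding threshold of an arbitrary metric space. In general metric spaces the factor $\log(n/k)$ is optimal however large the constant $c$ is. As consequences we obtain a margin-free bound on audit volatility, dimension-free concentration of the audit score, and accurate differentially private audits.
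\end{abstract}

\section{Introduction}

Individual fairness asks that similar people be treated similarly \cite{dwork12}. A common way to audit it is to compare each prediction with the predictions for the $k$ nearest records, as the consistency score does \cite{zemel13}. The resulting number is evidence about the model only if it survives the ordinary defects of data, such as measurement error, rescaled features and a few false records.

Maity \cite{maity26} recently posed the robustness of such audits as a geometric problem. That work shows that a neighborhood survives a perturbation of size $\varepsilon$ when the gap between the $k$-th and $(k+1)$-st neighbor distances exceeds $4\varepsilon$. It also bounds the expected change of the audit, called its \emph{volatility}, by the expected number of replaced neighbors. When the gap is small, nothing bounds that number. So the basic question is left open: \emph{is there an audit that compares every individual only with near neighbors and is robust on every dataset?}

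There are two obstacles. The first is near ties: if many records are almost equally far from an individual, a tiny perturbation decides which of them are used. Soft weights are the natural remedy. The second is hubs: in high dimension a few records can be the nearest neighbors of everybody, and whoever controls those records controls the audit. Soft weights do not cure this. One can cap the number of times a record is used, but then a single change may displace one individual, who displaces another, and so on through the dataset.

In this paper we answer the question. We allow an individual's neighbors to be up to $c$ times as far away as the true $k$-th neighbor, and we call $c$ the \emph{stretch}. Our construction charges each record a price proportional to its use, and it postpones the choice of neighbors for individuals whose own price is high. Postponement keeps all prices bounded, which preserves locality. The prices damp chains of displacements, which gives stability.

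The contributions are as follows.

\begin{itemize}
\item We construct neighborhoods that are stable under perturbation of all records and corruption of some of them, simultaneously (Theorem~\ref{thm:main}). There is no assumption on margins, on the dimension, on the ratio of largest to smallest distance, or on how the data arose.

\item We find the critical stretch. It is $2$ for general metric spaces and $\sqrt2$ for Euclidean spaces of unrestricted dimension. Above it, one record moves the mean consistency score by $O(\log^2(n/k)/n)$. Below it, for every rule, $k$ records can move the score from $1$ to at most $k/n$ (Theorem~\ref{thm:threshold}).

\item We bound volatility by $O((\varepsilon/r)\log(n/k))$ when the neighborhood radii are at least $r$ (Theorem~\ref{thm:vol}). In general metric spaces no rule of constant stretch does better (Theorem~\ref{thm:log}).

\item We deduce that the audit score concentrates and can be released privately, with no dependence on dimension (Corollary~\ref{cor:conc}).
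\end{itemize}

\section{Related Work}

\paragraph{Robustness of Fairness Audits} We take from Maity \cite{maity26} the description of an audit as a Lipschitz aggregate of pairwise scores, the bounded perturbation model, and the notion of volatility. Lemma~\ref{lem:audit} is a weighted form of the replacement bound in that paper. Our subject is the quantity that this bound leaves uncontrolled.

\paragraph{Smooth Selection and Stable Algorithms} Epasto, Mahdian, Mirrokni and Zampetakis \cite{epasto20} showed that selecting one nearly best option out of $n$ has optimal $\ell_\infty\to\ell_1$ Lipschitz constant of order $\log n$. They also pass to logarithms to obtain multiplicative guarantees. This is the closest precedent for our soft weights. It treats one individual under small perturbations, so hubs play no role in it. The sensitivity and Lipschitz continuity of graph algorithms are studied in \cite{varma21,kumabe23}, and node-stable projections of graphs are used for privacy in \cite{adenali26}. There the graph is the input. Here it must be built, and it must give every individual $k$ neighbors at that individual's own scale.

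\paragraph{Hubs and Robust Similarity Graphs} In $\mathbb R^d$, Stone's cone argument \cite{stone77} bounds the in-degrees of the exact graph by $k2^{O(d)}$. Its metric counterpart is Nagata dimension \cite{collins20}, and our hub constant comes from inserting a stretch factor into Nagata's condition. The prevalence of hubs in high dimension is documented in \cite{rado10}. Proposed remedies include $b$-matching \cite{jebara09} and the penalty on squared degrees of Zhu and Chen \cite{zhu23}. Our prices are the derivative of such a penalty. Robustness to noise has been proved for doubly stochastic kernels and graph Laplacians under noise or manifold models \cite{landa21,cheng22,ageev26}. We know of no earlier approximate $k$-nearest neighbor graph whose worst-case sensitivity to one record is polylogarithmic in every metric space.

\section{Framework for Audits with Approximate Neighbors}

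We first say which neighborhoods an auditor may use, and then how they are turned into scores. Throughout, $1\le k\le n/4$, logarithms are natural unless marked, and
\[
\beta=\log(en/k)>2 .
\]

\subsection{Neighborhood Rules}

A dataset is a tuple $X=(x_1,\dots,x_n)$ in a metric space $(\cM,d)$. Fix a resolution $r_0\ge0$ and put $d_{ij}=\max\{d(x_i,x_j),r_0\}$ for $i\ne j$. If $r_0=0$ we require the points to be distinct. A positive $r_0$ allows repeated records, and no constant below depends on it. The \emph{radius} $r_i$ is the $k$-th smallest of the numbers $d_{ij}$, $j\neq i$.

\begin{definition}[Neighborhood Rule]
A \emph{neighborhood rule} assigns to each dataset $X$ a matrix $W(X)\in[0,1]^{n\times n}$ with zero diagonal and all row sums equal to $k$. It has \emph{stretch} $c$ if $W_{ij}>0$ implies $d_{ij}\le c\,r_i$.
\end{definition}

A rule sees the features but not the predictions. The exact rule has stretch $1$. A randomized choice of $k$ neighbors is covered by taking $W_{ij}$ to be the probability that $i$ chooses $j$. With $\|\cdot\|_1$ the entrywise norm, define the \emph{replacement} between two datasets and the \emph{load} of a set $B$ of records by
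\[
R(X,X')=\frac{\|W(X)-W(X')\|_1}{nk}\in[0,2],
\qquad
\load(B)=\sum_{j\in B}\sum_i W_{ij}(X).
\]

\subsection{Audit Scores}

Individual $i$ has a prediction $f_i$. The pairwise scores $g_{ij}=g(f_i,f_j)$ satisfy $|g_{ij}|\le M$, and the aggregator $\Phi:\mathbb R^k\to\mathbb R$ is symmetric and $L_\Phi$-Lipschitz for the $\ell_1$ norm. Fill $[0,k)$ with half-open intervals of lengths $W_{ij}$, in increasing order of $g_{ij}$, and let $Q_i$ equal $g_{ij}$ on the interval of $j$. Set
\[
A_i(X)=\int_0^1\Phi\big(Q_i(v),Q_i(v+1),\dots,Q_i(v+k-1)\big)\,dv,
\qquad
\bar A(X)=\frac1n\sum_iA_i(X).
\]
For each $v$ the integrand is an ordinary audit on $k$ distinct individuals, selected by systematic sampling \cite{madow49}. For the exact rule this is the audit of \cite{maity26}. For the mean, $L_\Phi=1/k$ and $A_i=\frac1k\sum_jW_{ij}g_{ij}$. The \emph{consistency score} is the mean with $g_{ij}=1-|f_i-f_j|$ and $f_i\in[0,1]$.

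\begin{lemma}[From Neighborhoods to Scores]\label{lem:audit}
If the predictions attached to $X$ and $X'$ agree outside $B$, then
\[
\sum_i|A_i(X)-A_i(X')|\le L_\Phi M\big(nk\,R(X,X')+2\load(B)+2k|B|\big).
\]
\end{lemma}

\begin{proof}[Proof Sketch]
The change in $A_i$ is at most $L_\Phi$ times the cost of transporting one weighted set of scores to the other. See Appendix~\ref{app:prelim}.
\end{proof}

\section{Stability of Audits with Approximate Neighbors}

By Lemma~\ref{lem:audit}, it is enough to control replacement and load. We describe the perturbations and the relevant geometry, construct the rule, and then prove that it is stable.

\subsection{Perturbation Model and Hub Constant}

\begin{definition}[$(\rho,m)$-Perturbation]
A dataset $X'$ is a \emph{$(\rho,m)$-perturbation} of $X$ if there are a set $B$ of $m$ indices and numbers $\rho_i\in[0,\frac1{12}]$, $i\notin B$, with $\frac1n\sum_{i\notin B}\rho_i^2\le\rho^2$ and
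\begin{equation}\label{eq:pert}
|d'_{ij}-d_{ij}|\le\rho_i\max\{d_{ij},r_i\}\qquad\text{for all distinct }i,j\notin B .
\end{equation}
Records in $B$ may change arbitrarily, together with their predictions. All other predictions stay fixed.
\end{definition}

If every point moves by at most $\varepsilon$, then \eqref{eq:pert} holds with $\rho_i=2\varepsilon/r_i$. Individuals with $r_i<24\varepsilon$ can be placed in $B$. The cost of $m$ corrupted records will be expressed through
\[
h(m)=\frac mn\log\frac{en}{\max\{m,k\}}\le\frac{m\beta}{n}.
\]

\begin{definition}[Hub Constant]
For $\lambda\ge1$, a \emph{$\lambda$-star} consists of a center $o\in\cM$ and leaves $v_1,\dots,v_N\in\cM$ such that
\[
d(v_i,v_l)>\lambda\max\{d(v_i,o),d(v_l,o)\}\qquad\text{for all }i\ne l .
\]
Let $N(\lambda)$ be the supremum of the number of leaves. The \emph{hub constant} of $\cM$ is
\[
c_*(\cM)=\inf\{\lambda\ge1:N(\lambda)<\infty\}.
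\]
\end{definition}

\begin{lemma}[Values of the Hub Constant]\label{lem:hub}
Every metric space has $N(2)=1$. Every Euclidean or Hilbert space has $N(\lambda)\le\lambda^2/(\lambda^2-2)$ for $\lambda>\sqrt2$. Moreover, $c_*(\ell_1)=2$ and $c_*(\ell_2)=\sqrt2$.
\end{lemma}

\begin{proof}[Proof Sketch]
Use the triangle inequality and the classical bound on families of pairwise obtuse vectors. The standard basis gives the matching stars. See Appendix~\ref{app:prelim}.
\end{proof}

\subsection{The Priced Neighborhood Rule}

Fix $1\le\lambda<c\le3$ with $N=N(\lambda)<\infty$, and put
\[
\eta=\tfrac14\log(c/\lambda),\qquad S=3+\frac{\log\lambda}{\eta}=\frac{\log c}{\eta}-1,\qquad C=\max\{40S,N\}.
\]
Write $[u]=\min\{1,\max\{u,0\}\}$, and let
\[
F(u)=[u]^\beta,\qquad \theta(s)=\tfrac\pi2\,[s-1].
\]
We define the rule on any index set $V\subseteq\{1,\dots,n\}$ with $|V|\ge k+1$. The parameters, including $\beta$, do not depend on $V$. Radii are computed within $V$.

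Given \emph{prices} $s\in[0,\infty)^V$, the \emph{response} of individual $i$ is given by $w_{ii}=0$ and
\begin{equation}\label{eq:response}
w_{ij}=F(u_{ij}),\qquad u_{ij}=t_i-s_j-\frac{\log d_{ij}}\eta\qquad(j\ne i),
\end{equation}
where $t_i\in\mathbb R$ is chosen so that $\sum_jw_{ij}=k$. Such a $t_i$ exists by continuity. The weights do not depend on which solution is taken, because each is monotone in $t_i$.

\begin{definition}[Round]
Given \emph{demands} $a\in[0,1]^V$, an \emph{equilibrium} is a price vector $s$, with response $w$, such that
\begin{equation}\label{eq:eq}
s_j=\frac1{Ck}\sum_ib_iw_{ij}\quad\text{for all }j,\qquad\text{where }\ b_i=a_i\cos^2\theta(s_i).
\end{equation}
The demand $b_i$ is \emph{served}, and $a_i^+=a_i\sin^2\theta(s_i)$ is \emph{postponed}.
\end{definition}

Thus an individual is served in full if its own price is at most $1$, and not at all if its price is at least $2$. It remains available as a neighbor in either case.

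\begin{lemma}[Unique Equilibrium]\label{lem:exist}
Every demand vector has exactly one equilibrium. A damped iteration of \eqref{eq:eq} finds it to $\ell_1$ accuracy $\xi\in(0,1)$ in $O(\beta n\log(n/\xi))$ steps.
\end{lemma}

\begin{proof}[Proof Sketch]
A change of prices moves load according to a graph Laplacian, and this makes the damped map an $\ell_1$ contraction. See Appendix~\ref{app:rule}.
\end{proof}

\begin{definition}[Priced Rule]
Start with $a^0_i=1$ for all $i\in V$. In round $\tau=0,1,\dots,\lceil\beta\rceil-1$, compute the equilibrium for $a^\tau$, with served demands $b^\tau$ and response $w^\tau$, and set $a^{\tau+1}=a^\tau-b^\tau$. Output
\[
W_{ij}=\sum_\tau b_i^\tau w_{ij}^\tau .
\]
\end{definition}

\begin{lemma}[Bounded Prices]\label{lem:price}
The priced rule has the following properties.
\begin{enumerate}
\item[(i)] In every round, all prices are less than $S$.
\item[(ii)] In every round and for $j\ne i$, $w_{ij}=0$ if $d_{ij}\ge cr_i$, and $w_{ij}=1$ if $d_{ij}\le r_i/c$.
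\item[(iii)] $\sum_\tau b_i^\tau=1$ for every $i\in V$.
\item[(iv)] $\load(B)\le2SC\,nk\,h(|B|)$ for every $B\subseteq V$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof Sketch]
Everyone who is served has a low price. If many of them used one expensive record, some would be close to each other and would prefer each other. This bounds the prices, and hence the stretch. Few records can be expensive, so the demand decays geometrically. See Appendix~\ref{app:rule}.
\end{proof}

Part (i) is the only place where the analysis of the rule uses the geometry of $\cM$.

\subsection{Stability of the Neighborhoods}

We treat the deletion of records and the distortion of distances separately, and then combine them.

\begin{lemma}[Deleting Records]\label{lem:delete}
Let $B\subseteq V$ with $|V\setminus B|\ge k+1$. Let $W$ and $W'$ be the outputs on $V$ and on $V\setminus B$, the latter extended by zeros. Then
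\[
\|W-W'\|_1\le40\beta S\big(k|B|+\load(B)\big).
\]
\end{lemma}

\begin{proof}[Proof Sketch]
The prices change by no more than the displaced load, in $\ell_1$ and after scaling by $Ck$. Converting this into a change of weights costs a factor $O(\beta S)$. A discrepancy in demand is either served or passed on, so the errors telescope over the rounds. See Appendix~\ref{app:delete}.
\end{proof}

\begin{lemma}[Distorting Distances]\label{lem:distort}
Let two datasets indexed by $V$ satisfy \eqref{eq:pert} for all distinct $i,j\in V$, with $\rho_i\le\frac1{12}$ and $\sum_i\rho_i^2\le n\rho^2$. Then their outputs satisfy
\[
\|W-W'\|_1\le170\,\eta^{-1}\beta\,nk\,\rho .
\]
\end{lemma}

\begin{proof}[Proof Sketch]
An $\ell_1$ argument would lose one factor $\beta$ for the soft weights and another for the prices. We use an energy identity instead, in which the reaction of the prices has a favorable sign. The square roots of the served and postponed demands obey Pythagoras' theorem, so the errors telescope again. See Appendix~\ref{app:distort}.
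\end{proof}

\begin{theorem}[Stable Neighborhoods in Every Metric Space]\label{thm:main}
Let $\cM$ be a metric space and let $c>c_*(\cM)$. There is a constant $K\ge1$ such that, for all $n\ge4k$, a deterministic neighborhood rule satisfies the following on every dataset $X$.
\begin{enumerate}
\item[(a)] For $j\ne i$, $W_{ij}=0$ if $d_{ij}\ge cr_i$, and $W_{ij}=1$ if $d_{ij}\le r_i/c$.
\item[(b)] $\load(B)\le K\,nk\,h(|B|)$ for every set $B$ of records.
\item[(c)] For every $(\rho,m)$-perturbation $X'$ of $X$,
\[
R(X,X')\le K\log\frac{en}k\cdot\left(\rho+\frac mn\log\frac{en}{\max\{m,k\}}\right).
\]
\end{enumerate}
If $c>2$, or if $c>\sqrt2$ and $\cM$ is a subset of a Euclidean or Hilbert space, then $K$ depends only on $c$.
\end{theorem}

\begin{proof}[Proof Sketch]
Delete the corrupted records, distort the remaining distances, and insert the new records. Lemmas~\ref{lem:price}--\ref{lem:distort} bound the three steps. See Appendix~\ref{app:main}.
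\end{proof}

Part (a) holds for every individual, with no exceptional set. It also shows that an individual keeps its exact neighborhood whenever its $(k+1)$-st neighbor is at distance at least $cr_i$.

\subsection{Audit Volatility}

For a random perturbation $X'$ of $X$, the volatility is $\kappa=\frac1n\sum_i\mathbb E|A_i(X)-A_i(X')|$ \cite{maity26}. It can now be bounded from the unperturbed data alone.

\begin{theorem}[Volatility without Margins]\label{thm:vol}
For the rule of Theorem~\ref{thm:main} and every $(\rho,m)$-perturbation,
\[
\frac1n\sum_i|A_i(X)-A_i(X')|\le3K\,kL_\Phi M\,\beta\,\big(\rho+h(m)\big).
\]
In particular, under any distribution of perturbations that move each point by at most $\varepsilon\le\min_ir_i/24$, the consistency score has volatility
\[
\kappa\le6K\,\varepsilon\,\log\frac{en}k\cdot\Big(\frac1n\sum_i\frac1{r_i^2}\Big)^{1/2}.
\]
\end{theorem}

\begin{corollary}[Concentration and Privacy]\label{cor:conc}
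Let $r_0>0$ and $\Gamma=3K\,kL_\Phi M\beta^2$. Replacing one record and its prediction changes $\bar A$ by at most $\Gamma/n$. Hence, if the pairs $(x_i,f_i)$ are independent, then with probability at least $1-\delta$,
\[
|\bar A-\mathbb E\bar A|\le\Gamma\sqrt{\frac{\log(2/\delta)}{2n}} .
\]
Adding Laplace noise of scale $\Gamma/(n\varepsilon_0)$ to $\bar A$ makes it $\varepsilon_0$-differentially private.
\end{corollary}

\begin{proof}[Proof Sketch]
Both statements follow from Lemma~\ref{lem:audit} and Theorem~\ref{thm:main}. See Appendix~\ref{app:main}.
\end{proof}

The corollary covers sampling from a population, and also independent noise of any size added to a fixed dataset.

\section{Limits of Robust Auditing}

We now ask whether a smaller stretch could suffice, and whether the logarithm multiplying $\rho$ could be removed. The two lower bounds apply to all neighborhood rules, and they already hold for the consistency score with binary predictions. We take $r_0=0$.

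\subsection{The Critical Stretch}

\begin{theorem}[Failure below the Hub Constant]\label{thm:threshold}
Let $1\le c<c_*(\cM)$, and suppose that $k=1$ or that $\cM$ has no isolated points. For every $n\ge4k$ there are a model $f:\cM\to\{0,1\}$ and datasets $X,X',X''$ with the following properties under every rule of stretch $c$.
\begin{enumerate}
\item[(a)] $X$ and $X'$ differ in $k$ records, while $\bar A(X)=1$ and $\bar A(X')\le k/n$.
\item[(b)] $X'$ and $X''$ differ in $2k$ records, while $R(X',X'')\ge1$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof Sketch]
Put $k$ records at the center of a large $c$-star. Every leaf is forced to use them. See Appendix~\ref{app:lower}.
\end{proof}

For example, with $k=10$ and high-dimensional Euclidean features, ten records can decide any audit of stretch $1.41$, however large the dataset. At stretch $1.42$ the priced rule limits their effect to $O(\log^2n/n)$.

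\subsection{The Logarithmic Factor}

\begin{theorem}[Unavoidable Volatility]\label{thm:log}
Let $c\ge1$, $p\in\{1,2\}$, $n\ge16k$ and $D=\lfloor\log_2(n/(8k))\rfloor$. For every rule of stretch $c$ on $\ell_p$ there are datasets $X,X'$, common binary predictions, and numbers $\varepsilon,r>0$ such that
\[
\min_ir_i\ge r,\qquad\max_id(x_i,x_i')\le\varepsilon,\qquad\frac\varepsilon r=c\Big(\frac8D\Big)^{1/p},\qquad\bar A(X)-\bar A(X')\ge\frac14 .
\]
\end{theorem}

\begin{proof}[Proof Sketch]
Give the records $D$ random binary attributes. Locality forces neighbors to agree on most of them. Let the prediction be one such attribute, and then erase that attribute from the features. See Appendix~\ref{app:lower}.
\end{proof}

Taking $p=1$ shows that the term $\rho\log(en/k)$ in Theorems~\ref{thm:main} and~\ref{thm:vol} is optimal up to a factor depending on $c$. In general metric spaces, the largest perturbation that a local audit can always tolerate is therefore of order $r/\log(n/k)$.

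\section{Conclusion}

A neighborhood-based audit can be made robust on every dataset once its stretch exceeds the hub constant of the feature space. Below that constant a few records can decide it. Separation margins are not needed: what matters is the size of the perturbation relative to the neighborhood radius. Theorem~\ref{thm:main} concerns the graph itself, so it can also be used by other methods built on nearest neighbors.

Several questions remain. We do not know whether the factor $\log^2(n/k)$ for one corrupted record can be reduced, or what happens at $c=c_*(\cM)$. In Euclidean space our bounds place the optimal factor for small perturbations between $\sqrt{\log(n/k)}$ and $\log(n/k)$. We have not optimized the constants or tested the rule on data.

\appendix

\section{Proofs of the Stability Results}

\subsection{Proofs of Lemmas~\ref{lem:audit} and~\ref{lem:hub}}\label{app:prelim}

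\begin{proof}[Proof of Lemma~\ref{lem:audit}]
The Lipschitz property gives $|A_i(X)-A_i(X')|\le L_\Phi\int_0^k|Q_i-Q_i'|$. The monotone coupling is optimal on the line, so this integral is the least cost of transporting $\sum_jW_{ij}\delta_{g_{ij}}$ to $\sum_jW'_{ij}\delta_{g'_{ij}}$. Moving a unit of mass costs at most $2M$.

For $i\in B$ we move all $k$ units. For $i\notin B$ we leave mass $\min\{W_{ij},W'_{ij}\}$ in place for each $j\notin B$, and move at most $\frac12\sum_j|W_{ij}-W'_{ij}|+\sum_{j\in B}W_{ij}$. Summing over $i$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hub}]
The triangle inequality excludes a $2$-star with two leaves.

In Hilbert space write $\lambda^2=2+2\zeta$ with $\zeta>0$, and consider a $\lambda$-star with center $0$ and $N\ge2$ leaves. The defining inequality shows that no leaf is $0$. If $i\neq l$ and $|v_i|\ge|v_l|$, then
\[
-2\langle v_i,v_l\rangle=|v_i-v_l|^2-|v_i|^2-|v_l|^2>2\zeta|v_i|^2\ge2\zeta|v_i||v_l| .
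\]
Hence $0\le\big|\sum_iv_i/|v_i|\big|^2\le N-\zeta N(N-1)$, and so $N\le1+1/\zeta=\lambda^2/(\lambda^2-2)$.

Finally, any number of standard basis vectors of $\ell_p$ form a $\lambda$-star about $0$ when $\lambda<2^{1/p}$.
\end{proof}

\subsection{Comparing Two Responses}\label{app:compare}

The next three subsections use the following notation. Take index sets $V'\subseteq V$, each with its own distances, prices and response \eqref{eq:response}. Take vectors $b\in[0,1]^V$ and $b'\in[0,1]^{V'}$. Extend primed demands and weights by zero, and write $\Delta$ for primed minus unprimed. The vector $\Delta s$ is indexed by $V'$.

Let $\mu_i=\min\{b_i,b_i'\}$. Let $w^*_{ij}=w'_{ij}$ if $b_i'>b_i$, and $w^*_{ij}=w_{ij}$ otherwise. For $i\in V$ and $j\in V'$,
\begin{equation}\label{eq:split}
b_i'w'_{ij}-b_iw_{ij}=\varphi_{ij}+\Delta b_i\,w^*_{ij},\qquad\text{where }\varphi_{ij}=\mu_i\Delta w_{ij}.
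\end{equation}
For $j\in V'$ put $q_j=\sum_i\Delta b_i\,w^*_{ij}$. Then $\|q\|_1\le k\|\Delta b\|_1$.

If $\varphi_{ij}\ne0$, then $i,j$ are distinct elements of $V'$ and $\Delta u_{ij}\neq0$. In that case set $G_{ij}=\varphi_{ij}/\Delta u_{ij}$, and otherwise set $G_{ij}=0$. We claim that
\begin{equation}\label{eq:slope}
0\le G_{ij}\le\beta\mu_i\min\{1,\ e(w_{ij}+w'_{ij}+k/n)\}.
\end{equation}
Indeed, $F$ is nondecreasing, and on $(-\infty,u]$ it has Lipschitz constant $\beta F(u)^{1-1/\beta}$. With $z=\max\{w_{ij},w'_{ij},k/n\}\le1$, the slope of the secant is therefore at most $\beta z^{1-1/\beta}$. Also $z^{-1/\beta}\le(n/k)^{1/\beta}\le e$, which proves the claim.

Summing \eqref{eq:slope} over a row gives
\begin{equation}\label{eq:row}
G_i:=\sum_jG_{ij}\le9\beta k\mu_i .
\end{equation}

Suppose now that the two sets of distances agree on $V'$. Then $\varphi_{ij}=G_{ij}(\Delta t_i-\Delta s_j)$ for $i,j\in V'$. Put $p_i=\sum_{j\in V'}\varphi_{ij}$. Rows with $G_i=0$ have $\varphi_{ij}=0$ and $p_i=0$, and we omit them from the sums below. In the other rows, eliminating $\Delta t_i$ gives
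\begin{equation}\label{eq:elim}
\varphi_{ij}=\frac{G_{ij}}{G_i}\Big(p_i+\sum_lG_{il}(\Delta s_l-\Delta s_j)\Big).
\end{equation}
Summing over $i$, we obtain
\begin{equation}\label{eq:lap}
\sum_i\varphi_{ij}=\tilde p_j-(\Lambda\Delta s)_j,\qquad\|\tilde p\|_1\le\|p\|_1,
\end{equation}
where
\[
\tilde p_j=\sum_i\frac{G_{ij}p_i}{G_i},\qquad(\Lambda v)_j=\sum_l\omega_{jl}(v_j-v_l),\qquad\omega_{jl}=\sum_i\frac{G_{ij}G_{il}}{G_i}.
\]
The weights $\omega_{jl}$ are symmetric and nonnegative, and $\sum_l\omega_{jl}=\sum_iG_{ij}\le\beta n$.

\subsection{Proofs of Lemmas~\ref{lem:exist} and~\ref{lem:price}}\label{app:rule}

\begin{proof}[Proof of Lemma~\ref{lem:exist}]
Let $\Psi(s)_j=\frac1{Ck}\sum_ia_i\cos^2\theta(s_i)\,w_{ij}(s)$, and let $\alpha=1/(1+\beta n)$. The map $s\mapsto(1-\alpha)s+\alpha\Psi(s)$ preserves $[0,\infty)^V$, and its fixed points are the equilibria.

Compare two price vectors as in Appendix~\ref{app:compare}, with $V'=V$. Both responses have row sums $k$, so $p=0$. By \eqref{eq:split} and \eqref{eq:lap}, the images of the two vectors differ by
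\[
\Big((1-\alpha)I-\frac{\alpha}{Ck}\Lambda\Big)\Delta s+\frac\alpha{Ck}\,q .
\]
The matrix has nonnegative entries, by the choice of $\alpha$, and its column sums are $1-\alpha$. The function $\cos^2\theta$ is $\frac\pi2$-Lipschitz, so $\|q\|_1\le\frac\pi2k\|\Delta s\|_1$. The map therefore contracts $\ell_1$ distances by the factor
\[
1-\alpha+\frac{\alpha\pi}{2C}\le1-\frac\alpha2 .
\]
Banach's theorem gives a unique fixed point. Its $\ell_1$ norm is at most $n/C$, so iterating from $0$ gives the stated number of steps.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:price}]
(i) Suppose that $s_j\ge S$, and let $J=\{i:b_iw_{ij}>0\}$. Every $i\in J$ has $u_{ij}>0$, and it has $s_i<2$ because $b_i>0$. If $i,l\in J$ are distinct and $d_{il}\le\lambda d_{ij}$, then
\[
u_{il}=u_{ij}+s_j-s_l-\frac{\log(d_{il}/d_{ij})}\eta>S-2-\frac{\log\lambda}\eta=1,
\]
so $w_{il}=1$. For a given $i$ there are thus at most $k$ such $l$.

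Repeatedly select the remaining $i\in J$ with the largest $d_{ij}$, and discard it together with these $l$. At least $|J|/(k+1)$ indices are selected. If $i$ is selected before $l$, then
\[
d_{il}>\lambda d_{ij}=\lambda\max\{d_{ij},d_{lj}\}\ge r_0 .
\]
In particular $d_{il}=d(x_i,x_l)$, and the selected points form a $\lambda$-star about $x_j$. Hence $|J|\le(k+1)N$. By \eqref{eq:eq}, $s_j\le|J|/(Ck)\le2<S$, a contradiction.

(ii) If $w_{il}>0$ and $d_{ij}\le d_{il}/c$, then (i) gives
\[
u_{ij}=u_{il}+s_l-s_j+\frac{\log(d_{il}/d_{ij})}\eta>-S+(S+1)=1,
\]
so $w_{ij}=1$. A positive weight at distance at least $cr_i$ would therefore force weight $1$ on each of the $k$ nearest records, and the row sum would exceed $k$. This proves the first assertion.

For the second, at least $k$ weights in the row are positive, while fewer than $k$ records are closer than $r_i$. So some $l$ has $w_{il}>0$ and $d_{il}\ge r_i$, and the same implication applies.

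(iii) We have $a_i^+\le1$, and $a_i^+=0$ unless $s_i>1$. Hence
\[
\|a^+\|_1\le\|s\|_1=\|b\|_1/C\le\|a\|_1/e,
\]
and so $\|a^\tau\|_1\le ne^{-\tau}$. In the last round $\tau\ge\beta-1=\log(n/k)$, so $\|a^\tau\|_1\le k$. All prices are then at most $1/C$, and nothing is postponed.

(iv) Let $m=|B|\ge1$. By (i) and the proof of (iii), round $\tau$ contributes at most $\min\{SCkm,\,kne^{-\tau}\}$ to $\load(B)$. If $m<k$, use the first bound in all $\lceil\beta\rceil\le2\beta$ rounds. If $m\ge k$, use it for $\tau<\lceil\log(n/m)\rceil$ and use the second bound afterwards. This gives at most $SCkm\log(en/m)+2km$. In both cases the total is at most $2SC\,nk\,h(m)$.
\end{proof}

When both responses in Appendix~\ref{app:compare} are equilibria, equations \eqref{eq:eq}, \eqref{eq:split} and \eqref{eq:slope} and part (i) give, for $j\in V'$,
\begin{equation}\label{eq:col}
Ck\,\Delta s_j=\sum_i\varphi_{ij}+q_j,\qquad\sum_iG_{ij}\le e\beta(2SCk+k)\le9\beta SCk .
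\end{equation}

\subsection{Proof of Lemma~\ref{lem:delete}}\label{app:delete}

\begin{proof}
Let $V'=V\setminus B$, and compare the same round of the two runs. Let $P=\sum_{j\in B}\sum_ib_iw_{ij}$ be the load on $B$ in this round of the unprimed run. Since $p_i=\mu_i\sum_{j\in B}w_{ij}$, we have $\|p\|_1\le P$.

\emph{Prices.} By \eqref{eq:lap} and \eqref{eq:col}, $Ck\,\Delta s+\Lambda\Delta s=\tilde p+q$. For every vector $v$,
\[
\sum_j\operatorname{sgn}(v_j)(\Lambda v)_j=\frac12\sum_{j,l}\omega_{jl}(\operatorname{sgn}v_j-\operatorname{sgn}v_l)(v_j-v_l)\ge0 .
\]
Taking the inner product of the equation with $\operatorname{sgn}\Delta s$ therefore yields
\begin{equation}\label{eq:price1}
Ck\|\Delta s\|_1\le P+k\|\Delta b\|_1 .
\end{equation}

\emph{Weights.} By \eqref{eq:elim}, \eqref{eq:col} and \eqref{eq:price1},
\[
\|\varphi\|_1\le\|p\|_1+2\sum_j|\Delta s_j|\sum_iG_{ij}\le P+18\beta S\,(P+k\|\Delta b\|_1).
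\]
The columns in $B$ change by exactly $P$, and \eqref{eq:split} covers the other columns. Hence
\begin{equation}\label{eq:flow1}
\sum_{i,j\in V}|b_i'w'_{ij}-b_iw_{ij}|\le P+\|\varphi\|_1+k\|\Delta b\|_1\le20\beta S\,(P+k\|\Delta b\|_1).
\end{equation}

\emph{Demands.} For $i\in V'$ write $\psi_i=\cos^2\theta(s_i)$ and $\psi_i'=\cos^2\theta(s_i')$. Then
\[
\Delta b_i=\psi_i'\Delta a_i+a_i\Delta\psi_i,\qquad\Delta a_i^+=(1-\psi_i')\Delta a_i-a_i\Delta\psi_i .
\]
Thus $|\Delta b_i|+|\Delta a_i^+|\le|\Delta a_i|+\pi|\Delta s_i|$. For $i\in B$ we have $|\Delta b_i|+|\Delta a_i^+|=|\Delta a_i|$. Summing, and using \eqref{eq:price1} with $\pi/C\le\frac12$, gives
\[
\|\Delta b\|_1+\|\Delta a^+\|_1\le\|\Delta a\|_1+\tfrac12\big(P/k+\|\Delta b\|_1\big).
\]
Equivalently, $k\|\Delta b\|_1\le2k(\|\Delta a\|_1-\|\Delta a^+\|_1)+P$.

This inequality telescopes over the rounds. Since $\|\Delta a^0\|_1=|B|$ and $\sum_\tau P^\tau=\load(B)$,
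\[
\sum_\tau k\|\Delta b^\tau\|_1\le2k|B|+\load(B).
\]
Summing \eqref{eq:flow1} over the rounds completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:distort}}\label{app:distort}

\begin{proof}
Compare the same round of the two runs, now with $V'=V$. Put $z_{ij}=\eta^{-1}\log(d'_{ij}/d_{ij})$. Then
\[
\Delta u_{ij}=\Delta t_i-\Delta s_j-z_{ij},\qquad\sum_j\varphi_{ij}=0 .
\]
All sums over pairs below have $i\ne j$.

\emph{Relevant pairs have small distortion.} Every $j$ with $d_{ij}\ge r_i$ has $d'_{ij}\ge\frac{11}{12}r_i$, so $r_i'\ge\frac{11}{12}r_i$. If $d_{ij}<r_i/6$, then $d'_{ij}<r_i/4\le r_i'/3$. Since $c\le3$, Lemma~\ref{lem:price}(ii) then gives $w_{ij}=w'_{ij}=1$, and so $G_{ij}=0$. Otherwise $|d'_{ij}/d_{ij}-1|\le6\rho_i\le\frac12$. Consequently
\[
G_{ij}>0\quad\Longrightarrow\quad|z_{ij}|\le12\rho_i/\eta .
\]
Let $Z=\sum_{i,j}G_{ij}z_{ij}^2$, and let $\bar Z$ be its sum over the rounds. By \eqref{eq:row} and $\sum_\tau\mu_i^\tau\le1$,
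\begin{equation}\label{eq:Z}
\bar Z\le(36/\eta)^2\,\beta nk\rho^2,\qquad\sum_\tau\sum_{i,j}G_{ij}^\tau\le9\beta nk .
\end{equation}

\emph{Energy in one round.} Let $E=\sum_{i,j}G_{ij}(\Delta u_{ij})^2=\sum_{i,j}\varphi_{ij}\Delta u_{ij}$. The terms containing $\Delta t_i$ cancel, because the rows of $\varphi$ sum to zero. Using \eqref{eq:col} for the columns,
\[
E+Ck\|\Delta s\|_2^2=\langle q,\Delta s\rangle-\sum_{i,j}G_{ij}\Delta u_{ij}z_{ij}
\le\frac{Ck}2\|\Delta s\|_2^2+\frac{\|q\|_2^2}{2Ck}+\frac{E+Z}2 .
\]

For a pair of nonnegative vectors $v,v'$, write $H(v)=\sum_i(\sqrt{v_i'}-\sqrt{v_i})^2$. We have
\[
|\Delta b_i|\le2\sqrt{\max\{b_i,b_i'\}}\,\big|\sqrt{b_i'}-\sqrt{b_i}\big|,\qquad
\max\{b_i,b_i'\}\,w^*_{ij}\le b_iw_{ij}+b_i'w'_{ij}.
\]
Cauchy--Schwarz and Lemma~\ref{lem:price}(i) now give
\[
q_j^2\le8SCk\sum_i\big(\sqrt{b_i'}-\sqrt{b_i}\big)^2w^*_{ij}.
\]
Summing over $j$ yields $\|q\|_2^2\le8SCk^2H(b)$. Therefore
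\begin{equation}\label{eq:energy}
E+Ck\|\Delta s\|_2^2\le8Sk\,H(b)+Z .
\end{equation}

\emph{Summing over rounds.} Write $\theta_i=\theta(s_i)$. The planar vector $(\sqrt{b_i},\sqrt{a_i^+})$ equals $\sqrt{a_i}\,(\cos\theta_i,\sin\theta_i)$. Hence
\[
H(b)+H(a^+)=H(a)+2\sum_i\sqrt{a_ia_i'}\,(1-\cos\Delta\theta_i)\le H(a)+\frac{\pi^2}4\|\Delta s\|_2^2 .
\]
By \eqref{eq:energy}, $\pi^2/4\le5/2$ and $C\ge40S$, the last term is at most $\frac12H(b)+Z/(16Sk)$. Thus
\[
\tfrac12H(b)\le H(a)-H(a^+)+\frac Z{16Sk}.
\]
Since $H(a^0)=0$, telescoping and then \eqref{eq:energy} give
\[
8Sk\sum_\tau H(b^\tau)\le\bar Z,\qquad\sum_\tau E^\tau\le2\bar Z .
\]

\emph{Returning to $\ell_1$.} By Cauchy--Schwarz and \eqref{eq:Z},
\[
\sum_\tau\|\varphi^\tau\|_1\le\sqrt{9\beta nk\cdot2\bar Z}\le153\,\eta^{-1}\beta nk\rho .
\]
Lemma~\ref{lem:price}(iii) gives $\sum_{\tau,i}\big(\sqrt{b_i^\tau}+\sqrt{b_i'^\tau}\big)^2\le4n$. Another application of Cauchy--Schwarz, with $S\ge3$, shows that
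\[
k\sum_\tau\|\Delta b^\tau\|_1\le k\sqrt{4n\cdot\frac{\bar Z}{8Sk}}\le15\,\eta^{-1}\beta nk\rho .
\]
By \eqref{eq:split}, $\|W-W'\|_1$ is at most the sum of these two bounds.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:vol} and Corollary~\ref{cor:conc}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Decreasing $c$ strengthens the statement, and $c_*(\cM)\le2$, so we may assume $c\le3$. Choose $\lambda\in[1,c)$ with $N(\lambda)<\infty$, and use the priced rule with
\[
K=\max\{240S^2C,\ 170/\eta\}.
\]
If $c>2$, take $\lambda=2$. In Hilbert space take $\lambda=(c+\sqrt2)/2$. In these two cases Lemma~\ref{lem:hub} bounds $K$ in terms of $c$ alone.

By Lemma~\ref{lem:price}(iii), each row of $W$ is a convex combination of responses. So $W$ is a neighborhood rule, and parts (ii) and (iv) of that lemma give (a) and (b).

For (c), if $m>n/4$ then $h(m)>\frac14$, and the claim follows from $R\le2$. Otherwise let $V$ be the complement of $B$, so that $|V|\ge3k\ge k+1$. Let $U$ and $U'$ be the outputs on the restrictions of $X$ and $X'$ to $V$, extended by zeros. Since $km\le nk\,h(m)$, Lemmas~\ref{lem:delete} and~\ref{lem:price}(iv) give
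\[
\max\big\{\|W(X)-U\|_1,\ \|W(X')-U'\|_1\big\}\le120\,S^2C\,\beta\,nk\,h(m).
\]
Deleting records can only increase radii, so \eqref{eq:pert} also holds with the radii of the restricted dataset. Lemma~\ref{lem:distort} gives $\|U-U'\|_1\le170\eta^{-1}\beta nk\rho$. The triangle inequality proves (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vol}]
By Lemma~\ref{lem:audit} and Theorem~\ref{thm:main}, the average change is at most
\[
kL_\Phi M\big(K\beta(\rho+h(m))+2Kh(m)+2h(m)\big).
\]
The first claim follows because $\beta\ge2$ and $K\ge1$. For the second, take $m=0$, $\rho_i=2\varepsilon/r_i$ and $kL_\Phi=M=1$, and then take expectations.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:conc}]
Apply Theorem~\ref{thm:vol} with $\rho=0$ and $h(1)=\beta/n$. As usual we assume that the distances and scores are random variables. Then so is $\bar A$, since $W$ is continuous in the distances by Lemma~\ref{lem:distort}.

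McDiarmid's inequality \cite{mcd89} states that a function of $n$ independent variables that changes by at most $\sigma$ in each coordinate deviates from its mean by $t$ or more with probability at most $2\exp(-2t^2/(n\sigma^2))$. Adding Laplace noise of scale $\sigma/\varepsilon_0$ to such a function is $\varepsilon_0$-differentially private \cite{dwork06}. Take $\sigma=\Gamma/n$.
\end{proof}

\section{Proofs of the Lower Bounds}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Since $N(c)=\infty$, there is a $c$-star with center $o$ and leaves $v_1,\dots,v_n$. The leaves are distinct, and none equals $o$. Choose distinct points $o_1,\dots,o_k$, with $o_1=o$, so close to $o$ that none is a leaf and
\[
d(v_i,v_l)>c\max_{j\le k}d(v_i,o_j)\qquad\text{for all }i\ne l .
\]
Let $f$ be the indicator of $\{o_1,\dots,o_k\}$, and put
\[
X=(v_1,\dots,v_n),\qquad X'=(o_1,\dots,o_k,v_{k+1},\dots,v_n).
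\]
All predictions on $X$ are $0$, so $\bar A(X)=1$. In $X'$, each $i>k$ has radius at most $\max_{j\le k}d(v_i,o_j)$, so it may use no other leaf. Its row is therefore the indicator of $\{1,\dots,k\}$, and its score is $0$. This proves (a).

Obtain $X''$ from $X'$ by exchanging the first $k$ entries with the next $k$. Every row $i>2k$ becomes the indicator of $\{k+1,\dots,2k\}$. Hence $R(X',X'')\ge2(n-2k)/n\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:log}]
Let $\varepsilon=1$ and $r=(D/8)^{1/p}/c$. Draw $y_1,\dots,y_n$ independently and uniformly from $\{0,1\}^D$, and set
\[
x_i=(y_i,\ 2^{-1/p}r\,e_i)\in\mathbb R^D\times\mathbb R^n .
\]
Then $d_{ij}^p=r^p+\|y_i-y_j\|_1$, so all radii are at least $r$.

At most $k2^D\le n/8$ individuals share their vector $y_i$ with fewer than $k$ others. Each remaining individual has $r_i=r$. For such an individual, $W_{ij}(X)>0$ implies $\|y_i-y_j\|_1\le(cr)^p=D/8$.

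Now choose a coordinate $v\in\{1,\dots,D\}$ uniformly and independently, and let $f_i$ be the $v$-th bit of $y_i$. Averaging over $v$ with $X$ fixed,
\[
\mathbb E_v\big[1-\bar A(X)\big]=\frac1{nk}\sum_{i,j}W_{ij}(X)\frac{\|y_i-y_j\|_1}D\le\frac18+\frac18=\frac14 .
\]

Obtain $X'$ by setting coordinate $v$ of every record to $0$, and keep the predictions. Each point moves by at most $1$, and the points remain distinct. Given $v$ and $X'$, the predictions are independent fair bits. Since $W(X')$ has zero diagonal, $\mathbb E\bar A(X')=\frac12$. Thus $\mathbb E[\bar A(X)-\bar A(X')]\ge\frac14$, and some outcome satisfies the inequality.
\end{proof}

\end{document}
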